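# Gaussian Initialization of the Extragradient Method for Quasimonotone Variational Inequalities in Hilbert Space: An Exact Criterion for Avoiding Smooth Non-flat Spurious Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a quasimonotone, $L$-Lipschitz variational inequality, the extragradient method may converge to a spurious zero, that is, a zero of the operator which is not a Minty solution. We determine when a Gaussian starting point removes this possibility in an infinite-dimensional separable Hilbert space. We keep the hypotheses of Chu, Liu and Wang on the operator and take a step size at most $1/(2L)$. The feasible set is the whole space, where their inexact projections are exact, or a centered ball with exact projections. The spurious zeros are assumed to be interior points at which the operator is $C^\infty$ and not flat. A centered nondegenerate Gaussian start then leads almost surely to a Minty solution, for every such operator, if and only if its covariance eigenvalues do not decay faster than every power. Sufficiency follows from a metric entropy bound for the basin of a spurious zero. Necessity follows from an example in which this basin contains a Hilbert cube.

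**Keywords:** variational inequality problem, quasimonotone mapping, extragradient method, random initialization, metric entropy

## 0 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$. The variational inequality problem asks for $x\in C$ with

$$\langle F(x),y-x\rangle\ge 0,\quad \forall y\in C.$$

Its solution set is $S$. The set $S_D$ of Minty solutions consists of the points $x\in C$ with

$$\langle F(y),y-x\rangle\ge 0,\quad \forall y\in C.$$

For continuous $F$ one has $S_D\subset S$. The points of $A=\{z\in C:F(z)=0\}\setminus S_D$ also belong to $S$, and we call them *spurious zeros*. If $F$ is the gradient of a quasiconvex function, they are critical points that are not minimizers.

The extragradient method is due to Korpelevich [1]. Liu and Yang [2] proved weak convergence of methods of this type for quasimonotone operators with $A$ finite. Díaz Millán, Ferreira and Ugon [3] equipped the method with feasible inexact projections in $\mathbb R^n$. Chu, Liu and Wang [4] carried that version over to quasimonotone operators in Hilbert space. Their Theorem 1 places the weak limit in $S$, and it need not lie in $S_D$. In their Example 1, where $F(x)=x^2$ on $[-1,1]$, positive starting points lead to the spurious zero $0$.

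The usual remedy for unwanted limits is a random start. Lee et al. [5] showed that first-order methods almost surely avoid strict saddle points. Achour, Hryniewicz and Westdickenberg [6] treated a class of non-strict saddles for gradient flows. These results are finite-dimensional. Moreover, the whole derivative of a smooth quasimonotone operator vanishes at a spurious zero, so linearization gives no information. In infinite dimensions there is also no Lebesgue measure, and the answer can depend on the distribution of the start.

This study determines how far randomization improves the conclusion of Ref. [4] from $S$ to $S_D$. Under the assumptions of Section 2, which include smoothness and non-flatness at the spurious zeros, we prove the following.

1. For every $N$, the starting points attracted by $A$ form a countable union of sets of metric entropy $O(\epsilon^{-1/N})$ (Theorem 1).
2. For a given step size, any Hilbert cube whose sides decay faster than every power lies, after scaling and translation, in the basin of a spurious zero of a suitable operator (Theorem 2).
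3. A centered nondegenerate Gaussian start avoids $A$ almost surely for all admissible operators exactly when its spectrum does not decay faster than every power (Theorem 3).

Thus a Brownian path is always a safe start in $L^2[0,1]$ within this class, while a Gaussian series with coefficients $2^{-i}$ is not. We know of no earlier criterion of this kind.

Several tools are classical: Glaeser's inequality [7], the entropy estimate of Kolmogorov and Tikhomirov [8], and the representation of a near-identity map by a nearly autonomous periodic flow [9, 10]. Our curvature estimate, Lemma 6, was suggested by the Bernstein inequality of Bondarenko and Viazovska [11] for monotone rational functions.

Section 1 collects preliminary facts. Section 2 proves the entropy bound. Section 3 gives the example and the criterion, and Section 4 concludes.

## 1 Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence, and $P_C$ is the metric projection. Derivatives are Fréchet derivatives. The letters $K$ and $c$ denote positive constants that may change from line to line. A map $F$ is *quasimonotone* if $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$.

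**Definition 1** A positive sequence $(\delta_i)$ is *rapidly decreasing* if $i^n\delta_i\to0$ for every $n$. For an integer $N\ge1$, a set is *$N$-thin* if, for some $K$ and every $\epsilon\in(0,1)$, it can be covered by at most $\exp(K\epsilon^{-1/N})$ balls of radius $\epsilon$.

**Lemma 1** Quasimonotonicity is preserved by pointwise limits, by multiplication by a nonnegative function, and by passing to $u\mapsto B^*F(x+Bu)$ with $B$ bounded and linear. If $F$ is quasimonotone and $C^1$ near $x$, then

$$F(x)\ne0,\quad d\perp F(x)\quad\Longrightarrow\quad\langle DF(x)d,d\rangle\ge0. \tag{1}$$

**Proof:** The first assertions follow from the definition. For (1), put $d'=d+\epsilon F(x)$. Then $\langle F(x+td'),d'\rangle\ge0$ for small $\epsilon,t>0$. Let $\epsilon\to0$, divide by $t$, and let $t\to0$. ∎

**Lemma 2** [8] Consider a family of complex functions on a bounded interval whose derivatives of orders $0,\dots,N$ are uniformly bounded. For $\epsilon\in(0,1)$, it can be split into at most $\exp(K\epsilon^{-1/N})$ classes of diameter at most $\epsilon$ in the supremum norm.

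The next lemma will exclude a blow-up limit. For a polynomial map $(P,Q)$ of $\mathbb R^2$, write

$$XP=\sum a_{ij}X^iY^j,\qquad YQ=\sum b_{ij}X^iY^j.$$

Call $(i,j)$ an *exponent* if $(a_{ij},b_{ij})\ne(0,0)$, and call $i+2j$ its *weight*.

**Lemma 3** No quasimonotone polynomial map $(P,Q)$ of $\mathbb R^2$ has all of the following properties:

(a) $Q\ge0$, $Q\not\equiv0$, and $XP+YQ\ge0$ whenever $Y>0$;

(b) the exponents lie on a line and have distinct weights;

(c) the exponent $(i,j)$ of least weight has $a_{ij}\ne0$.

**Proof:** Suppose that such a map exists. As $r\downarrow0$, the maps $r^{-i-2j}(rP,r^2Q)(rX,r^2Y)$ converge to $(a_{ij}X^{i-1}Y^j,\,b_{ij}X^iY^{j-1})$. This limit is quasimonotone and satisfies the two inequalities in (a).

On a horizontal line, the first component of a quasimonotone map cannot pass from positive to negative values as $X$ increases. If $b_{ij}\ne0$, then (a) makes $i$ even and $j$ odd, and this rule fails on one of the lines $Y=\pm1$. Hence $b_{ij}=0$. Now (a) gives $a_{ij}>0$ and $i$ even, and the line $Y=-1$ shows that $j$ is even.

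By (b), there are polynomials $a,b$ and integers $\alpha,\beta$ with $\alpha+2\beta>0$ such that

$$XP=X^iY^ja(Z),\qquad YQ=X^iY^jb(Z),\qquad Z=X^\alpha Y^\beta .$$

Here $a(0)>0$, and the lowest term of $b$ is $b_mZ^m$ with $m\ge1$. We have $Z\to0$ along the four arcs $(\pm r,\pm r^2)$. Therefore $Q\ge0$ forces $b_m>0$, $m\alpha$ even and $m\beta$ odd.

Put $\chi=b/a$ and $u=Q/P=X\chi(Z)/Y$. Applying (1) with $d=(-u,1)$ gives $P(u_Y-uu_X)\ge0$, that is,

$$a(Z)\big[(\beta-\alpha\chi)Z\chi'-\chi(1+\chi)\big]\ge0 \tag{2}$$

wherever $XYa(Z)\ne0$. The left side is $(\beta m-1)b_mZ^m+O(Z^{m+1})$, and $Z^m$ takes both signs on the four arcs. So $m=\beta=1$. Since $\alpha$ is even and $\alpha>-2$, we have $\alpha\ge0$.

Now $P$ is odd in $X$, so the rule for horizontal lines gives $a\ge0$ on $\mathbb R$. The rational function $\psi=Z/\chi$ is therefore nonnegative, with $0<\psi(0)<\infty$. Wherever $\psi$ is finite, (2) yields

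$$-\psi'(\psi-\alpha Z)\ge(\alpha+1)\psi. \tag{3}$$

Let $[0,Z_0)$ be the maximal interval on which $\psi$ is finite and $\psi>\alpha Z$. There $\psi'\le-1$. Thus $Z_0$ is finite and is not a pole, $\psi(Z_0)=\alpha Z_0$, and $\psi'(Z_0)\le-1$. By (3), $\psi(Z_0)\le0$. Hence $\psi$ is negative just to the right of $Z_0$, a contradiction. ∎

## 2 Convergence Analysis

From now on, $H$ is separable and infinite-dimensional, and $C$ is either $H$ or a closed ball of positive radius centered at the origin. The first four assumptions are those of Ref. [4].

(A1) $S_D\ne\emptyset$.

(A2) $F$ is quasimonotone and $L$-Lipschitz on $H$.

(A3) $\|F(\cdot)\|$ is sequentially weakly lower semicontinuous.

(A4) $A$ is finite.

(B1) Each $p\in A$ is an interior point of $C$, $F$ is $C^\infty$ near $p$, and some derivative of $F$ at $p$ is nonzero.

(B2) $0<\lambda L\le1/2$.

**Algorithm 1** Choose $\xi_1\in C$. For all $t\ge1$, compute

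$$\varrho_t=P_C(\xi_t-\lambda F(\xi_t)),\qquad \xi_{t+1}=P_C(\xi_t-\lambda F(\varrho_t)).$$

Ref. [4] allows $P_C(x)$ to be replaced by any $l\in C$ with $\langle x-l,y-l\rangle\le\gamma_t\|l-\xi_t\|^2$ for all $y\in C$. When $C=H$ this forces $l=x$, so Algorithm 1 is their iteration for every choice of tolerances. On a ball it is their iteration with $\gamma_t=0$. Remark 1 shows why this restriction is needed.

**Lemma 4** The sequence $\{\xi_t\}$ converges weakly to a point $p\in S_D\cup A$. If $p\in A$, the convergence is strong.

**Proof:** The first assertion, together with $\|\xi_t-\varrho_t\|\to0$, is Lemmas 8 and 9 and Theorem 1 of Ref. [4] with $\gamma_t=0$.

Let $p\in A$, and choose an interior point $z$ of $C$ with $\langle F(z),p-z\rangle>0$. There is a closed ball $B(z,\delta)\subset C$ such that $\langle F(z'),\varrho_t-z'\rangle>0$ for all large $t$ and all $z'$ in it. Hence $\langle F(\varrho_t),\varrho_t-z'\rangle\ge0$. The standard extragradient estimate

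$$\|\xi_{t+1}-z'\|^2\le\|\xi_t-z'\|^2-2\lambda\langle F(\varrho_t),\varrho_t-z'\rangle$$

gives $\|\xi_{t+1}-z'\|\le\|\xi_t-z'\|$. Optimizing over $z'$, we obtain

$$2\delta\|\xi_{t+1}-\xi_t\|\le\|\xi_t-z\|^2-\|\xi_{t+1}-z\|^2.$$

So the sequence has finite length. ∎

In Lemmas 5–9 we fix $p\in A$ and translate it to $0$. It is an isolated zero, because $S_D$ is closed and $A$ is finite. Near $0$, Algorithm 1 iterates

$$T(x)=x-\lambda F(x-\lambda F(x)).$$

Let $F_k$ be the first nonzero homogeneous term in the Taylor expansion of $F$ at $0$, of degree $k$.

**Lemma 5** There are $w\in H$ and $\delta>0$ such that

$$\langle F_k(w),w\rangle>0,\qquad \langle F(x),w\rangle\ge\delta\|F(x)\|\quad\text{for }\|x\|\le\delta. \tag{4}$$

Moreover, $F(x)/\|F(x)\|$ converges to a unit vector $e$ as $x\to0$. With $v=\langle F,e\rangle$, we have $\|DF\|\le K\sqrt v$ near $0$.

**Proof:** Choose $z$ with $\langle F(z),-z\rangle>0$. For small $\delta$, continuity and quasimonotonicity give $\langle F(x),x-z'\rangle\ge0$ when $\|x\|\le\delta$ and $\|z'-z\|\le3\delta$. So the second inequality in (4) holds for every $w\in B(-z,\delta)$.

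The map $F_k=\lim_{t\downarrow0}t^{-k}F(t\,\cdot)$ is quasimonotone and satisfies this inequality on all of $H$. In particular, $k$ is even. Since $F_k$ cannot vanish on a ball, some such $w$ also satisfies the first inequality.

Let $\pi(y)=\langle F_k(y),y\rangle$, a nonzero odd polynomial. If $\langle F_k(x),y\rangle>0$, quasimonotonicity at $tx$ and $y$, with small $t>0$, gives $\pi(y)\ge0$. By oddness, $\langle F_k(x),y\rangle<0$ gives $\pi(y)\le0$. Two nonzero values of $F_k$ that are not positively proportional would thus make $\pi$ vanish on a nonempty open set. Hence $F_k=qe$, where $\|e\|=1$, $q\ge0$, $q(w)>0$ and $\langle w,e\rangle>0$.

Fix $\eta\in(0,1)$, and let $d$ be a unit vector with $\langle d,e\rangle\le0$. The polynomial $s\mapsto q(\eta e-d+sw)$ has leading coefficient $q(w)$. So for some $s\in[0,\eta]$, the vector $u=\eta e-d+sw$ satisfies $q(u)\ge c\eta^k$ and $\langle u,e\rangle\ge\eta$. For a small $t>0$ independent of $d$, and for $\|x\|\le\eta t/2$,

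$$\langle F(-tu),x+tu\rangle\ge t^{k+1}(c\eta^{k+1}/2-Kt)>0.$$

Therefore $\langle F(x),u+x/t\rangle\ge0$, which gives $\langle F(x),d\rangle\le(2+\|w\|)\eta\|F(x)\|$. Taking the supremum over $d$ bounds the distance from $F(x)$ to the ray $\mathbb R_+e$ by the same quantity. This proves $F/\|F\|\to e$.

Finally, for unit vectors $u$, the functions $f_u=2v+\langle F,u\rangle$ satisfy $0\le f_u\le4v$ near $0$. Their Hessians are bounded by a common $K$, and $\nabla f_u(0)=0$. Evaluating $f_u$ at $x-\nabla f_u(x)/K$ gives Glaeser's inequality $\|\nabla f_u\|^2\le2Kf_u$ on a smaller ball. Since $2\langle F,u\rangle=f_u-f_{-u}$, the last claim follows. ∎

**Lemma 6** For all $x\ne0$ near $0$ and all $d\perp F(x)$,

$$0\le\langle DF(x)d,d\rangle\le Kv(x)\|d\|^2. \tag{5}$$

**Proof:** The lower bound is (1). Suppose that the upper bound fails. Take $x_n\to0$ and unit vectors $d_n\perp F(x_n)$ with $\langle DF(x_n)d_n,d_n\rangle/v(x_n)\to\infty$. Define

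$$P_n=\langle F(x_n+Xd_n+Yw),d_n\rangle,\qquad Q_n=\langle F(x_n+Xd_n+Yw),w\rangle.$$

These planar maps are quasimonotone, and $|P_n|\le Q_n/\delta$ on a fixed neighborhood of the origin. Since $P_n(0)=0<Q_n(0)$, we have $XP_n+YQ_n\ge0$ for $Y>0$. Also $\kappa_n=\partial_XP_n(0)/Q_n(0)\to\infty$.

Let $a_{ij},b_{ij}$, for $i+j\le2k+2$, be the Taylor coefficients of $XP_n$ and $YQ_n$. They depend on $n$. Put

$$\mathcal A_n(r,s)=\max|a_{ij}|r^is^j,\qquad \mathcal B_n(r,s)=\max|b_{ij}|r^is^j.$$

By (4), $b_{0,k+1}$ has a positive limit, so $\mathcal B_n\ge cs^{k+1}$. Fix $\Lambda,R\ge1$ and suppose that $r^2\le s\le\Lambda r$. On the box $|X|\le Rr$, $|Y|\le Rs$, the functions $rP_n$ and $sQ_n$ differ from their Taylor polynomials of degree $2k+1$ by

$$O(r^{2k+3})=o(\mathcal B_n(r,s))\qquad(r\to0), \tag{6}$$

uniformly in $n$.

We now select a parabola $s=\mu_nr^2$. Let $c_{ij}=\max(|a_{ij}|,|b_{ij}|)$. Call $\mu>0$ *critical* if, for some $r>0$, the numbers $c_{ij}\mu^jr^{i+2j}$ are equal and nonzero either for two indices of equal weight or for three non-collinear indices. These conditions are linear in $\log\mu$ and $\log r$, and each pair or triple determines at most one $\mu$. So the number of critical values is bounded independently of $n$. Choose $\mu_n\in[\sqrt{\kappa_n},\kappa_n)$ so that the distance from $\log\mu_n$ to their logarithms tends to infinity.

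Along this parabola, $\mathcal A_n/\mathcal B_n\to\kappa_n/\mu_n>1$ as $r\to0$ with $n$ fixed. At $r=\Lambda/\mu_n$ we have $s=\Lambda r$. There, $|P_n|\le Q_n/\delta$, (6) and the equivalence of norms on polynomials of bounded degree give

$$\mathcal A_n\le(K/\Lambda+o(1))\mathcal B_n,$$

with $K$ independent of $\Lambda$. Fix $\Lambda>K$. For large $n$ there is then a smallest $r_n\in(0,\Lambda/\mu_n)$ at which $\mathcal A_n=\mathcal B_n$ on the parabola. Put $s_n=\mu_nr_n^2$.

By (6), a subsequence of

$$\mathcal B_n(r_n,s_n)^{-1}(r_nP_n,s_nQ_n)(r_nX,s_nY)$$

converges locally uniformly to a quasimonotone polynomial map. This map satisfies (a) of Lemma 3. It satisfies (c) because $\mathcal A_n\ge\mathcal B_n$ on the parabola for $r\le r_n$.

Suppose that two exponents of equal weight, or three non-collinear exponents, survived in the limit. Then $(\log\mu_n,\log r_n)$ would solve the corresponding linear equations up to bounded errors. So $\log\mu_n$ would stay within a bounded distance of a critical logarithm, contrary to its choice. Hence (b) holds too, and Lemma 3 is contradicted. ∎

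Put $G=F/v$. Near $0$ we have $\langle G,e\rangle=1$, $\|G\|\le2$ and $\|DG\|\le K/\sqrt v$. By Lemma 5, $\sqrt v$ is Lipschitz near $0$. So, for a fixed small $c_0>0$, $v$ is comparable to $v(x)$ on the ball $B(x,c_0\sqrt{v(x)})$.

**Lemma 7** For every $K_0$ there is $K$ with the following property. If $x\ne0$ is near $0$, $\|h\|\le\|x\|/10$ and $|\langle G(x),h\rangle|\le K_0\sqrt{v(x)}\|h\|$, then

$$|\langle G(x+h)-G(x),h\rangle|\le K\|h\|^2.$$

**Proof:** Put $\alpha(t)=\langle G(x+th),h\rangle$.

**Case I:** $\|h\|\le c_0\sqrt{v(x)}$. The vector $d=h-\alpha(t)e$ is orthogonal to $F(x+th)$. At that point, $\langle DG\,d,d\rangle=\langle DF\,d,d\rangle/v$. Thus (5) gives

$$|\alpha'|\le K\|h\|^2+K|\alpha|\,\|h\|/\sqrt{v(x)}.$$

By Gronwall's inequality, $|\alpha|\le K\sqrt{v(x)}\|h\|$ on $[0,1]$. Hence $|\alpha'|\le K\|h\|^2$.

**Case II:** $\|h\|>c_0\sqrt{v(x)}$. Then $|\alpha(0)|\le K\|h\|^2$. On $[0,2]$, let $\psi_0$ and $\psi_1$ solve

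$$\psi'(X)=-\langle G(x+Xh+\psi(X)e),h\rangle$$

with $\psi_0(0)=0$ and $\psi_1(1)=0$. Since $|\psi'|\le2\|h\|$, the points involved stay within $6\|h\|$ of $x$. So both solutions exist on $[0,2]$ and avoid the zero of $F$.

Differentiating $\langle F,h+\psi'e\rangle=0$ and using (5) gives $|\psi''|\le K\|h\|^2$ for both solutions. Hence $|\psi_0|,|\psi_0'|\le K\|h\|^2$. By uniqueness, $\psi_1-\psi_0$ does not change sign. Its Taylor expansions from $1$ to $0$ and to $2$ therefore give

$$|\psi_1'(1)-\psi_0'(1)|\le|\psi_0(1)|+K\|h\|^2.$$

Thus $|\alpha(1)|=|\psi_1'(1)|\le K\|h\|^2$. ∎

For a smooth map $f(x,s)$, write $f=O_*(v^a)$ if, for each $j,l\ge0$,

$$\|D_x^j\partial_s^lf(x,s)\|\le Kv(x)^{a-j/2}$$

on some punctured ball about $0$, uniformly in $s$. Lemma 5 gives $F=O_*(v)$.

Rescale $B(x,c_0\sqrt{v(x)})$ to unit size. Then $O_*(v^a)$ says that each derivative is $O(v(x)^a)$. A map $I+O_*(v)$ becomes $O(\sqrt{v(x)})$-close to the identity, with each derivative. The chain rule, the inverse function theorem and the variational equations therefore give these rules:

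- Exponents add under products, and $D_x$ lowers the exponent by $1/2$. A scalar $f=O_*(v)$ with $f\ge cv$ has $1/f=O_*(v^{-1})$.
- The maps $I+O_*(v)$ are closed under composition and inversion. They include the flow $\Phi_V^s$, $|s|\le1$, of $\dot x=-V(x)$ when $V=O_*(v)$.
- Composing $f=O_*(v^a)$ with such a map changes $f$ by $O_*(v^{a+1/2})$.

**Lemma 8** For every $N\ge1$ there is a smooth field $U(x,s)$ on a punctured neighborhood of $0$, of period $1$ in $s$, such that $T$ is the map from time $0$ to time $1$ of $\dot x=-U(x,s)$, and

$$U=\lambda F+O_*(v^{3/2}),\qquad \partial_sU=O_*(v^{N+1}).$$

**Proof:** For $V=\lambda F$ we have $\Phi_V^1-T=O_*(v^{3/2})$. Suppose that $R=\Phi_V^1-T=O_*(v^a)$ with $a\ge3/2$. Variation of constants gives

$$\Phi_{V+R}^1-\Phi_V^1=-\int_0^1\big(D\Phi_V^{1-s}\,R\big)\circ\Phi_{V+R}^s\,ds=-R+O_*(v^{a+1/2}).$$

So replacing $V$ by $V+R$ raises $a$ by $1/2$. After finitely many replacements, $V=\lambda F+O_*(v^{3/2})$ and $d=\Phi_V^{-1}\circ T-I=O_*(v^{N+1})$.

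Let $\chi$ be smooth on $[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. The maps $\Gamma_s=\Phi_V^s\circ(I+\chi(s)d)$ join $I$ to $T$. Put $U(\cdot,s)=-(\partial_s\Gamma_s)\circ\Gamma_s^{-1}$. Then $U=V+O_*(v^{N+1})$, and $U=V$ for $s$ near $0$ and $1$. Extend $U$ periodically. ∎

The next proof shows that a trajectory converging to $0$ is determined, in a Lipschitz way, by one smooth scalar function.

**Lemma 9** For every $N\ge1$ there is $r>0$ such that

$$W=\{x: \|T^tx\|\le r\text{ for all }t\ge0,\ T^tx\to0\}$$

is $N$-thin.

**Proof:** Take $U$ from Lemma 8 and write $U/\langle U,e\rangle=G+E$. Then $E=O_*(v^{1/2})$, and

$$\|E\|\le K\sqrt v,\qquad\|D_xE\|\le K,\qquad\|\partial_sE\|\le Kv^N. \tag{7}$$

Choose $r$ so that the finitely many estimates used below, and also $\|G+E-e\|\le1/100$, hold for $0<\|x\|\le4r$.

Each point of $W\setminus\{0\}$ lies on a solution of $\dot x=-U(x,s)$ that tends to $0$. The height $y=\langle x,e\rangle$ decreases strictly along it. With $y$ as parameter,

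$$\frac{dx}{dy}=G(x)+E(x,s),\qquad\frac{ds}{dy}=-\frac1{\langle U(x,s),e\rangle}. \tag{8}$$

Hence $\|x(y)-ye\|\le y/100$. The solution extends to $0<y\le2r$, because at any positive endpoint the Lipschitz curve $x(y)$ has a nonzero limit, where $v>0$. Set $x(0)=0$.

Associate with this curve the *signal*

$$g(y)=v(x(y))^N\exp(2\pi\mathrm i\,s(y)).$$

Differentiation along (8) maps $O_*(v^a)$ into $O_*(v^{a-1})$. So $g,g',\dots,g^{(N)}$ are bounded uniformly over all these curves.

Consider two curves $x,x^*$ whose signals satisfy $\|g-g^*\|_\infty\le\epsilon$. For $0<y\le r$, let $\Delta(y)$ be the distance from $x^*(y)$ to $x([0,2r])$. Let $x(y')$ be a nearest point, and put $h=x^*(y)-x(y')$. Then $|y-y'|\le\|h\|\le y/50$, so $0<y'<2r$.

Below, starred quantities are evaluated at $y$ and the others at $y'$. Minimality gives $\langle G(x)+E(x,s),h\rangle=0$. By (7), Lemma 7 applies to $x$ and $h$. Periodicity and (7) also give

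$$\begin{aligned}\|E(x^*,s^*)-E(x,s)\|&\le K\|h\|+Kv(x)^N|\exp(2\pi\mathrm is^*)-\exp(2\pi\mathrm is)|\\&\le K\|h\|+K|g^*(y)-g(y')|\le K(\|h\|+\epsilon).\end{aligned}$$

Keeping $x(y')$ fixed as $y$ increases, we obtain for almost every $y$

$$\tfrac12(\Delta^2)'\le\langle h,G(x^*)-G(x)\rangle+\langle h,E(x^*,s^*)-E(x,s)\rangle\le K(\Delta^2+\epsilon^2).$$

Since $\Delta$ is Lipschitz and $\Delta(0+)=0$, it follows that $\Delta\le K\epsilon$.

By Lemma 2, $W$ lies within distance $K\epsilon$ of at most $\exp(K\epsilon^{-1/N})$ curves of bounded length. Each curve is covered by $O(1/\epsilon)$ balls of radius $\epsilon$. ∎

**Theorem 1** Let $C$ be $H$ or a centered closed ball, and assume (A1)–(A4), (B1) and (B2). Let $\mathcal Z$ be the set of $x\in H$ for which Algorithm 1, started at $\xi_1=P_Cx$, does not converge weakly to a point of $S_D$. For every $N\ge1$, $\mathcal Z$ is a countable union of $N$-thin sets.

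**Proof:** One iteration is $P_C\circ R$, where $R(x)=x-\lambda F(P_C(x-\lambda F(x)))$. By (B2), $\|Rx-Rx'\|\ge\|x-x'\|/4$. So preimages of $N$-thin sets under $R$ are $N$-thin.

If $C$ is a ball and $Z$ is $N$-thin, then $P_C^{-1}(Z)\subset\bigcup_n[1,n]\cdot Z$, and each set in this union is $N$-thin. Thus countable unions of $N$-thin sets are preserved by taking preimages under $R$ and $P_C$.

By Lemma 4, a run from $\mathcal Z$ converges strongly to some $p\in A$. It therefore enters the set $W$ that Lemma 9 assigns to $p$. Take the union over $p$ and over the entry time. ∎

## 3 An Example and the Exact Criterion

Let $e_0,e_1,\dots$ be an orthonormal basis of $H$. Write $x=ye_0+h$ with $h=\sum_{i\ge1}h_ie_i$.

**Theorem 2** Let $C$ be $H$ or a centered closed ball, let $\lambda,L$ satisfy (B2), and let $(\delta_i)_{i\ge1}$ be rapidly decreasing. There is a $C^\infty$ operator $F$ with the following properties.

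(a) $F$ is a nonnegative function times a strongly monotone operator. It satisfies (A1)–(A4) and (B1), with $A=\{0\}$ and $D^2F(0)\ne0$.

(b) For some $c>0$ and some interval $J$ of positive length, the cube

$$\{ye_0+h:\ y\in J,\ |h_i|\le c\delta_i\text{ for all }i\ge1\} \tag{9}$$

lies in $C$, and Algorithm 1 converges strongly to $0$ from each of its points.

The construction uses the position of an iterate within one step length, its *phase*, as a memory. We copy the phase into an unused coordinate, overwrite the phase with $h_i$, and then use the new phase to cancel $h_i$.

**Proof:** We construct an operator with Lipschitz constant at most $\lambda L$ for step size $1$. Dividing it by $\lambda$ gives the theorem.

**Step 1: Scales.** Put $\ell_j=16^{-j}$ and $w_j=2^{-\omega_j}$. Let the increments $\omega_{j+1}-\omega_j\in[1,j]$ tend to infinity so slowly that, for all large $j$,

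$$\delta_i\le\ell_jw_{j+1}\qquad\text{for }i>2^j. \tag{10}$$

This is possible because $j^{-1}\log\sup_{i>2^j}\delta_i\to-\infty$. Define a fast and a slow speed by

$$f_j^+=2^{-\sqrt{j\omega_j}},\qquad f_j^-=w_j^{3/4}.$$

Since $\omega_j/j\to\infty$, for every $n$ we have

$$f_j^+\ell_j^{-n}\to0,\qquad w_j(f_j^+)^{-n}\to0. \tag{11}$$

For large $j$ we also have $2^jw_j\le f_j^-\le f_{j+1}^+\le f_j^+$. Only indices $j\ge j_0$ are used, with $j_0$ large. Implied constants do not depend on $j$ or $j_0$.

Let $Y_j=\sum_{n\ge j}8^{-n}$. Divide $[Y_{j+1},Y_j]$ into $2^j$ *blocks* of length $\ell_j$, labeled $(j,1),\dots,(j,2^j)$ from the top. The second, fourth and sixth sevenths of a block, counted from the top, are its three *plateaus*.

Set $f=f_j^+,f_j^-,f_j^+$ on these plateaus, respectively. Between consecutive plateaus, interpolate $\sqrt f$ monotonically by a rescaled fixed smooth step function. Keep $f$ constant above the highest plateau, and set $f(0)=0$ and $f(-y)=f(y)$.

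By (11), $\sqrt f$ is smooth and flat at $0$. In particular, $f'^2=O(f)$ and $f''=O(1)$. For $y>0$ define a clock $\tau$ by

$$\tau'=-\frac{1+f'/2}{f},\qquad\tau(Y_{j_0})=1.$$

**Step 2: The operator.** Fix a smooth function $\kappa$ supported in $(-1/2,1/2)$, with $\kappa(\theta)=\theta$ for $|\theta|\le1/4$. We define $m,b:\mathbb R\to e_0^\perp$, equal to zero except as follows. In block $(j,i)$, put $i'=i+2^j$.

On the first and third plateaus, set

$$m(y)=-\frac{1+y}{f_j^+}\,\kappa(\tau(y)-\nu)\,u.$$

Here $u=w_{j+1}e_{i'}$ on the first plateau and $u=-8w_je_i$ on the third. In each case the integer $\nu$ is chosen so that $\tau^{-1}([\nu-3,\nu+3])$ lies in that plateau.

On the second plateau, set

$$b(y)=(f_j^-)^2\beta(y)\,a,\qquad a=\frac{e_i}{8w_j}-\frac{e_{i'}}{w_{j+1}}.$$

Here $\beta\ge0$ is a smooth bump of integral $1$, supported in the middle half of the plateau, with $\beta^{(n)}=O(\ell_j^{-n-1})$.

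On this block,

$$\|m^{(n)}\|=O\big(w_j(f_j^+)^{-n-1}\big),\qquad\|b^{(n)}\|=O\big(2^jw_j^{1/2}\ell_j^{-n-1}\big).$$

So $m$ and $b$ are smooth and flat at $0$. For large $j_0$, also $\|m'\|\le1/2$ and $\|b\|^2\le f$. Define

$$M(x)=x+e_0+m(y),\qquad\phi(x)=\|h\|^2+\frac{f(y)+\langle b(y),h\rangle}{1+|y|}.$$

The operator $M$ is Lipschitz and strongly monotone, and its zero is $-e_0$. The function $\phi$ is smooth, by flatness of $f$ and $b$. It satisfies $2\phi\ge\|h\|^2+f(y)/(1+|y|)$, so it vanishes only at $0$.

Let $\Theta$ be smooth with $0\le\Theta'\le1$, equal to the identity on $(-\infty,\epsilon]$ and constant on $[2\epsilon,\infty)$. Let $\rho$ be such a function with $2$ in place of $\epsilon$. Put

$$F=\Theta(\phi)\,\frac{\rho(\|M\|)}{\|M\|}\,M,$$

where the quotient equals $1$ if $M=0$. This operator is smooth and quasimonotone. Near $0$ it equals $\phi M$, so $D^2F(0)[h,h]=2\|h\|^2e_0$.

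Where $\phi\le2\epsilon$, we have $\|\nabla\phi\|\le K\sqrt\epsilon+o(1)$ as $j_0\to\infty$. Choosing $\epsilon$ small and then $j_0$ large gives the required Lipschitz constant. Both $\phi$ and $\|M\|$ are sequentially weakly lower semicontinuous, which gives (A3).

The solution of the strongly monotone problem for $M$ on $C$ is a Minty solution for $F$, which gives (A1). The zero $-e_0$ belongs to $S_D$ if it lies in $C$. Finally, $\langle F(-te_0),-te_0\rangle<0$ for small $t>0$. So $A=\{0\}$, and (a) holds.

**Step 3: Crossing a block.** For large $j_0$, all points below lie where $F=\phi M$ and the projections are inactive. For $y>0$, the vertical speed is

$$v=(1+y)\phi=f(y)+\langle b(y),h\rangle+(1+y)\|h\|^2.$$

One iteration reads

$$\begin{aligned}\tilde y&=y-v(x),&\tilde h&=h-\phi(x)(h+m(y)),\\ y^+&=y-v(\tilde x),&h^+&=h-\phi(\tilde x)(\tilde h+m(\tilde y)).\end{aligned} \tag{12}$$

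Define the phase of $\xi_t$ by $\theta_t=\tau(y_t)-t$, where $y_t$ is its height. We prove by induction that, on entering block $(j,i)$,

$$|\theta|\le\tfrac15,\qquad |h_n|\le\begin{cases}w_{j+1},&n<i\text{ or }2^j<n<i',\\ w_j,&i\le n\le2^j,\\ \delta_n,&n\ge i'.\end{cases} \tag{13}$$

For the first block this holds on the cube (9), with $J=\tau^{-1}([1,9/8])$ and $c$ small.

Assume (13) and write $\ell=\ell_j$. By (10), $\|h\|=O(2^{j/2}w_j)$. The updates below add only $O(w_j)$ to this norm. Thus $\|h\|,\|\tilde h\|\le f$ throughout the block. Each step has length comparable to $f(y)$, so $\sum f(y_t)=O(\ell)$ over the block.

Apart from the terms containing $m$, (12) multiplies $h$ by a scalar in $[1-Kf,1]$. The product of these scalars over the block lies in $[1-K\ell,1]$.

If $b(y)=b(\tilde y)=0$, then $y-y^+=f(1-f'+O(f))$, with $f,f'$ evaluated at $y$. Substituting $y-sf$ in the integral of $-\tau'$ gives

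$$\tau(y^+)-\tau(y)=\int_0^{1-f'+O(f)}\big(1+f'/2+sf'+O(f)\big)\,ds=1+O(f).$$

All such steps together change the phase by $O(\ell)$. Let $\theta$ and $h_i$ now denote the values on entry to the block.

*First plateau.* Here $\tau(\tilde y_t)=t+1+\theta+O(\ell)$. So $m(\tilde y_t)$ can be nonzero only for $t=\nu-1$, and that step adds $(\theta+O(\ell))u$ to $h$. The term $m(y_t)$ can be nonzero only for $t=\nu$, and it adds $O(f)u$. By (10) and (13), coordinate $i'$ becomes

$$w_{j+1}(\theta+O(\ell)). \tag{14}$$

*Second plateau.* By (14), at all iterates and intermediate points on this plateau, the inner product with $a$ equals

$$\frac{h_i}{8w_j}-\theta+O(\ell),$$

which is bounded. Hence the steps have length $f(1+O(f/\ell))$. Since $f$ is constant here, a step inside the plateau changes the phase by

$$v(\tilde x)/f-1=f\beta(\tilde y)\langle a,\tilde h\rangle+O(f).$$

The Riemann sum $\sum f\beta(\tilde y_t)$ equals $1+O(f/\ell)=1+O(\ell)$. The old phase therefore cancels, and the new phase is

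$$\frac{h_i}{8w_j}+O(\ell). \tag{15}$$

*Third plateau.* As on the first plateau, coordinate $i$ becomes

$$(1+O(\ell))h_i-8w_j\Big(\frac{h_i}{8w_j}+O(\ell)\Big)=O(\ell w_j). \tag{16}$$

Recall that $w_{j+1}\ge2^{-j}w_j$. For large $j_0$, both (14) and (16) are at most $w_{j+1}$ in absolute value, and (15) is at most $1/5$. No other coordinate has increased in absolute value. This proves (13) for the next block.

Every block is crossed in finitely many steps. Hence $y_t\to0$, and the bound $\|h\|=O(2^{j/2}w_j)$ gives $\xi_t\to0$. ∎

Every centered nondegenerate Gaussian vector in $H$ can be written as

$$\zeta=\sum_{i\ge0}\sigma_i\eta_ie_i,\qquad\sigma_0\ge\sigma_1\ge\dots>0,\quad\sum\sigma_i^2<\infty, \tag{17}$$

where $(e_i)$ is an orthonormal basis and the $\eta_i$ are independent standard normal variables.

**Theorem 3** Let $C$ be $H$ or a centered closed ball, fix $\lambda,L$ satisfying (B2), and start Algorithm 1 at $\xi_1=P_C\zeta$, with $\zeta$ as in (17). The following are equivalent:

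1) For every $F$ satisfying (A1)–(A4) and (B1), the iterates almost surely converge weakly to a point of $S_D$.

2) The sequence $(\sigma_i)$ is not rapidly decreasing.

**Proof:** Assume 2). Then, for some $a>0$, we have $\sigma_n\ge n^{-a}$ for infinitely many $n$. For such $n$, independence of the coordinates $1,\dots,n$ shows that $\zeta$ lies in any given ball of radius $\epsilon=n^{-a}/2$ with probability at most

$$\Big(\frac{2\epsilon}{\sqrt{2\pi}\,\sigma_n}\Big)^n\le2^{-n}.$$

Take $N>a$. An $N$-thin set has outer probability at most $2^{-n}\exp(Kn^{a/N})$, which tends to $0$. Theorem 1 gives 1).

Conversely, let $(\sigma_i)$ be rapidly decreasing. Apply Theorem 2 with $\delta_i=i\sigma_i$. The cube (9) has probability

$$\mathbb P(\sigma_0\eta_0\in J)\prod_{i\ge1}\mathbb P(|\eta_i|\le ci)>0.$$

On this event the limit is $0\notin S_D$, so 1) fails. ∎

**Remark 1** On a ball, assertion 1) fails for every $\zeta$ of the form (17) if it is required of all inexact runs admitted in Ref. [4]. Take $F$ from Theorem 2, a point $x$ of the cube (9), and a small tolerance $\gamma_1>0$. Since $Tx\ne x$, every $\xi_1$ near $x$ satisfies

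$$\|T\xi_1-Tx\|\operatorname{diam}C\le\gamma_1\|Tx-\xi_1\|^2.$$

With $\varrho_1$ exact, $\xi_2=Tx$ is then an admissible inexact projection. Continuing with exact projections leads to $0$. So a single positive tolerance allows an open set of starting points to be captured.

## 4 Conclusions

For smooth, non-flat, interior spurious zeros, exact projections onto the whole space or a centered ball, and $\lambda L\le1/2$, we have determined which centered nondegenerate Gaussian starts improve the conclusion of Ref. [4] from $S$ to $S_D$. They are exactly those whose covariance eigenvalues are not rapidly decreasing. The operator in the counterexample depends on the covariance and on the step size. Flat zeros, zeros on the boundary and other feasible sets are not covered.
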